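# The Extra Rank Factor in Elastic Net Matrix Completion with Sample-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the calibrated spectrum elastic net of Sun and Zhang for completing a $d\times d$ matrix from about $n$ random entries. The noise is bounded in the spectrum norm and may depend on the sampled positions. Let $d$ and $r$ be powers of two with $rd\log^4d\lesssim n\le\min(r^2d,d^{3/2})$. We construct an incoherent, well-conditioned matrix of rank $2r$ and one small noise matrix for which, at all penalty levels simultaneously, the squared Frobenius error is at least of order $r^2d/n$ times the oracle rate. This covers nuclear norm penalized least squares and every data-driven tuning rule. The estimator causes the loss: for sufficiently small noise, a least squares refit with known rank attains the oracle rate on the same data. Conversely, if $n\gtrsim r^2d\log^4d$ and the coherence and condition number are bounded, a suitably tuned elastic net attains the oracle rate up to logarithmic factors for all noise matrices. For ranks between the orders $\log^4d$ and $d^{1/4}$, its worst-case sample size requirement is thus $r^2d$ up to logarithmic factors.

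## 1 Introduction

Consider an unknown matrix $\Theta\in\mathbb R^{d\times d}$ of rank $r$. Each index enters a random set $\Omega$ independently with probability $p=n/d^2$, and the data are
$$Y=\mathcal H\Theta+\varepsilon,$$
where $\mathcal H$ sets the entries outside $\Omega$ to zero and $\varepsilon=\mathcal H\varepsilon$ is the noise. Sun and Zhang [15] proposed the calibrated spectrum elastic net (E-net)
$$\widetilde\Theta\in\arg\min_M\Big\{\tfrac12\|Y-\mathcal HM\|_F^2+\lambda_1\|M\|_N+\tfrac{\lambda_2}2\|M\|_F^2\Big\},\qquad \widehat\Theta=\xi\widetilde\Theta,\quad \xi=1+\lambda_2/p.\tag{1}$$
Here $\|\cdot\|_N$, $\|\cdot\|_F$ and $\|\cdot\|_S$ denote the nuclear, Frobenius and spectrum norms. The case $\lambda_2=0$ is the spectrum Lasso.

The natural target for such an estimator is the *oracle rate*
$$\|\widehat\Theta-\Theta\|_F^2\lesssim r\delta^2/p^2\quad\text{whenever }\|\varepsilon\|_S\le\delta,\tag{2}$$
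which is attained by least squares on the true tangent space. For Gaussian noise $\delta\asymp\sigma\sqrt{pd}$, and (2) becomes the familiar rate $\sigma^2rd/n$ per entry. The bounds in [10, 13] have an additional term that does not vanish with the noise. A non-convex algorithm was shown in [9] to satisfy (2) for small noise when $n\gtrsim rd\max(r,\log d)$.

For the E-net, [15] gives a deterministic error bound $2\sqrt r\lambda_1/p$ and remarks that its noise conditions essentially ask for $\lambda_1\asymp\|\varepsilon\|_S$. The conditions are verified there for Gaussian noise when $n\gtrsim r^2d\log d$, and the authors suggest that the second factor $r$ is a technicality.

There are good reasons to expect (2) at a sample size linear in $r$. Nuclear norm minimization recovers an incoherent matrix from $O(rd\log d)$ exact entries [8, 17]. With Gaussian measurements in place of entries, the spectrum Lasso satisfies the analogue of (2) from $O(rd)$ measurements [4].

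We show that this expectation is wrong. The estimator (1) can lose a factor $r^2d/n$ in (2), however its penalties are chosen. We also prove an upper bound showing that $r^2d$ is the correct threshold, up to logarithmic factors, when $\log^4d\lesssim r\le d^{1/4}$. Our noise depends on $\Omega$, so we make no negative claim about independent Gaussian noise. The conclusion is that any removal of the extra $r$ must use more about the noise than its spectrum norm.

Section 2 constructs the example. Section 3 states the two bounds and compares them with earlier ones. Sections 4 and 5 contain the proofs.

We write $U,V$ for the singular vector matrices of $\Theta$, $s_1\ge\dots\ge s_r$ for its nonzero singular values, and $\kappa=s_1/s_r$. The tangent space is $T=\{AV^\top+UB^\top\}$, with projection $\mathcal P_T$ and $\mathcal P_T^\perp M=(I-UU^\top)M(I-VV^\top)$. The coherence factors of [15] are
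$$\mu_0=\tfrac dr\max(\|UU^\top\|_\infty,\|VV^\top\|_\infty),\qquad \mu_1=\tfrac d{\sqrt r}\|UV^\top\|_\infty,\qquad \alpha_{sp}=d\|\Theta\|_\infty/\|\Theta\|_F,$$
where $\|\cdot\|_\infty$ is the largest absolute entry. For an index set $J$, $1_J$ is its indicator vector and $\Pi_J$ its coordinate projection. The letters $c,C$ denote positive numerical constants. "With high probability" means with probability $1-O(d^{-5})$.

## 2 An example for spectrum elastic regularization

Let $d$ and $r$ be powers of two with $d\ge2$ and
$$C_*\,rd\log^4d\le n\le\min(r^2d,\ d^{3/2}).\tag{3}$$
Numerical constants are fixed in this order: $C_0\ge1$ from Lemma 2, a power of two $\nu\ge48C_0^2$, $K=48C_0\sqrt\nu$, and a sufficiently large $C_*$. Put
$$N=d/2,\qquad D=pN,\qquad\theta=r/D.$$
By (3), $D^2\le N$ and $r\ge1/\theta\ge(C_*/2)\log^4d$.

**The target.** Divide the columns of an $N\times N$ array into $r$ groups of size $m=N/r$. Divide its first $N/\nu$ rows into $r$ groups of size $m/\nu$, and call the remaining rows *null*. Take an $r\times r$ Hadamard matrix whose first row is positive. Let $P$ vanish on the null rows and equal $\pm\sqrt{\nu r}/N$ on each product of a row group and a column group, with the corresponding Hadamard sign. Then $P$ has $r$ nonzero singular values, all equal to one. For $s>0$ define
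$$\Theta=s\begin{pmatrix}P&0\\0&KP\end{pmatrix}.\tag{4}$$
This matrix has rank $2r$, $\kappa=K$, $\mu_0=\nu$, $\mu_1=\sqrt{2\nu}$ and $\alpha_{sp}\le2\sqrt\nu$.

In the rest of this section we work in the first diagonal block, and $U,V,T$ refer to $P=UV^\top$. A matrix lies in $T^\perp$ exactly when each row sums to zero over each column group and each column sums to zero over each row group.

**The noise.** Let $I$ consist of the first $k=\lfloor N/D^2\rfloor$ rows, all of which lie in the first group. Let $J$ be the set of columns observed in at least one row of $I$. A null row is *private to* $j\in J$ if $j$ is its only observed column in $J$.

For each $j\in J$ select its first $q=\lceil D/40\rceil$ private rows, and let $A$ be the set of selected rows. If $i\in A$ is private to $j(i)$, let $\Omega_i$ be the set of observed columns of row $i$ in the group of $j(i)$. Define
$$\varepsilon_{ij}=-\beta\quad\text{for } i\in A,\ j\in\Omega_i\setminus\{j(i)\},\qquad\beta=\theta\delta/2,\tag{5}$$
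and let $\varepsilon$ vanish elsewhere.

**Lemma 1.** *With high probability:*

*(a) $kD/2\le|J|\le2kD$, and each column group contains at most $2kD/r$ elements of $J$;*

*(b) each $j\in J$ has at least $q$ private rows;*

*(c) $1/(2\theta)\le|\Omega_i|\le2/\theta$ for $i\in A$, and each column outside $J$ belongs to at most $1/\theta$ of the sets $\Omega_i$.*

*Consequently $1/4\le p|J|\le2$ and $\|\varepsilon\|_S\le\delta$.*

*Proof.* Expose first the rows $I$, then the columns $J$ in the null rows, and then the other entries. The counts in (a) are binomial with success probability $1-(1-p)^k$, where $pk\le1/D$. Given (a), the count in (b) is binomial with mean at least $(N/2)p(1-p)^{|J|}\ge D/18$. In (c), $|\Omega_i|-1$ is binomial with mean between $(1-2/D)/\theta$ and $1/\theta$. The count for a column is binomial with mean at most $pq\cdot2kD/r\le1/(10\theta)$. Chernoff and union bounds give (a)–(c).

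By the Schur test, $\|\varepsilon\|_S^2$ is at most the product of the largest absolute row sum and the largest absolute column sum. This is at most $2\beta^2/\theta^2\le\delta^2$. ∎

Let $F_{ij}=1$ if $i\in A$ and $j$ is in the group of $j(i)$, and $F_{ij}=0$ otherwise. Obtain $F'$ by dividing each row $i\in A$ of $F$ by $|\Omega_i|$. Then $F,F'\in T$ and
$$\varepsilon=\beta\mathcal H(1_A1_J^\top-F),\qquad E:=\mathcal H(1_A1_J^\top-F')\in T^\perp.\tag{6}$$

We also need bounds on the least squares dual certificate of [5]. They are proved in Section 4.

**Lemma 2.** *There is a numerical constant $C_0$, independent of $\nu$, with the following property. With high probability there is $Z\in T$, vanishing on the null rows, such that $\|Z\|_F\le2\sqrt r/p$ and $W=\mathcal HZ$ satisfies*
$$\mathcal P_TW=P,\qquad\|W-P\|_S\le C_0\sqrt{\nu\theta},\qquad\|\Pi_{I^c}(W-P)\Pi_J\|_S\le C_0\sqrt\theta.$$

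Informally, the example combines two effects. First, fitting $\varepsilon$ within $T$ leaves the residual $\beta E$, whose spectrum norm is of order $\delta r/\sqrt D$. Unless $\lambda_1$ is that large, which causes a large bias, the estimator acquires a spurious right factor $1_J$. Second, the rows in $I$ are observed only inside $J$, so they cannot distinguish this factor from the true factor $\mathbf 1$. The penalty prefers to split these rows between the two factors, which corrupts their unobserved entries.

## 3 Analysis of worst-case accuracy

**Theorem 1.** *Let $d,r$ be powers of two satisfying (3), and let $\Theta$ be given by (4). With probability at least $1-d^{-2}$ the following holds for all $0<\delta\le s/(C_*\sqrt r\,d)$. The noise (5) has $\|\varepsilon\|_S\le\delta$, and for all $\lambda_1>0$ and $\lambda_2\ge0$, every solution of (1) satisfies*
$$\|\widehat\Theta-\Theta\|_F^2\ \ge\ c\,\frac{r^2d}{n}\cdot\frac{r\delta^2}{p^2}.$$

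At the smallest sample size in (3), the excess factor is of order $r/\log^4d$. The noise does not depend on the penalties, so the bound holds even if they are chosen with knowledge of $Y$ and $\Theta$. By Lagrange duality it also holds for the constrained program of [3] with any radius in $(0,\|Y\|_F)$.

The next proposition shows that the data themselves permit the oracle rate. Let $M_0$ minimize $\|M\|_N$ subject to $\mathcal HM=Y$. Let $\widehat T$ be the tangent space at a best approximation of $M_0$ with the rank of $\Theta$, and let $\check\Theta$ minimize $\|Y-\mathcal HM\|_F$ over $\widehat T$.

**Proposition 1.** *Fix $\Theta$ of rank $r$ and fix $\Omega$. Suppose $\|\mathcal P_T\mathcal H\mathcal P_T-p\mathcal P_T\|_{op}\le p/2$, and some $W=\mathcal HW$ has $\mathcal P_TW=UV^\top$ and $\|\mathcal P_T^\perp W\|_S<1$. Then for sufficiently small $\delta$, $\|\check\Theta-\Theta\|_F\le3\sqrt r\,\delta/p$ whenever $\|\varepsilon\|_S\le\delta$.*

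*Proof.* Since $\Theta+\varepsilon$ is feasible,
$$(1-\|\mathcal P_T^\perp W\|_S)\|\mathcal P_T^\perp M_0\|_N\le\|M_0\|_N-\langle W,M_0\rangle\le\|\varepsilon\|_N-\langle W,\varepsilon\rangle=O(\delta).$$
As $\mathcal H$ is injective on $T$, $M_0=\Theta+O(\delta)$. Its leading singular spaces are therefore within $O(\delta)$ of those of $\Theta$. Hence $\mathcal P_{\widehat T}=\mathcal P_T+O(\delta)$ and $\mathcal P_{\widehat T}^\perp\Theta=O(\delta^2)$. The normal equations and $\|\mathcal P_{\widehat T}\varepsilon\|_F\le\sqrt{2r}\,\delta$ give an error of at most $2\sqrt{2r}\,\delta/p+O(\delta^2)$. ∎

Both hypotheses hold with high probability for (4), by (8) below and Lemma 2 applied to each diagonal block. We now turn to the upper bound.

**Theorem 2.** *There are numerical constants $C_1,C_2$ with the following property. Let $\Theta$ be fixed and of rank $r$, $d\ge2$, and $C_2\mu_0^2r^2d\log^4d\le n\le d^2$. With probability at least $1-d^{-2}$, the following statements hold for all $\varepsilon$, all positive $\lambda_1\ge C_1\|\varepsilon\|_S\log^2d$ and all solutions of (1).*

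*(i) If $\lambda_1/(2s_1)\le\lambda_2\le\lambda_1/s_1$, then $\|\widehat\Theta-\Theta\|_F^2\le C\kappa\, r\lambda_1^2/p^2$.*

*(ii) If $s_r\ge\sqrt{n/d}\,\lambda_1/p$ and $0\le\lambda_2\le\lambda_1/s_1$, then $\|\widehat\Theta-\Theta\|_F^2\le Cr\lambda_1^2/p^2$.*

When $r\le d^{1/4}$, the range (3) extends to $n=r^2d$, so the two theorems locate the threshold up to logarithmic factors. We do not determine it for larger ranks.

Compared with [15], where sampling is with replacement, Theorem 2 needs only a bound on $\|\varepsilon\|_S$, at the price of more logarithms. The deterministic theorem of [15] also assumes $\|\mathcal Q\varepsilon\|_S\le3\lambda_1/4$, where $\mathcal Q\varepsilon$ is the residual of a ridge fit within $T$. For $\lambda_2=0$ our example has $\mathcal Q\varepsilon=\beta E$. Theorem 1 shows that this assumption cannot be replaced by one on $\|\varepsilon\|_S$ when $n\ll r^2d$ in the range (3).

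Compared with [9], Theorem 2 concerns a convex estimator, and part (i) places no restriction on the noise level. The transfer of such guarantees to the nuclear norm was proposed as a research direction in [9]. It was carried out in [6] for independent random noise, by an argument that uses this independence.

The closest negative result we know is that of Krahmer and Stöger [11], for noise bounded in the Frobenius norm. They exhibit a feasible matrix far from $\Theta$ with no larger nuclear norm, and leave open the behavior of the minimizer. Theorem 1 concerns the minimizers themselves, at all penalty levels. An $r^2d$ obstruction to uniform spectrum norm concentration of Gaussian measurements appears in [14]. There it limits a proof technique, whereas here the Frobenius error of the estimator is large.

## 4 Proof of Theorem 1

We use three known bounds, each valid with probability at least $1-d^{-10}$. If a fixed matrix $M$ has at most $l\le d$ nonzero rows and at most $l$ nonzero columns, and $pl\ge\log d$, then [1]
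$$\|(\mathcal H-p)M\|_S\le C\sqrt{pl}\,\|M\|_\infty.\tag{7}$$
If $pd\ge C\mu_0r\log d$, then [5, Theorem 4.1]
$$\|\mathcal P_T\mathcal H\mathcal P_T-p\mathcal P_T\|_{op}\le Cp\sqrt{\mu_0r\log d/(pd)}\le p/2.\tag{8}$$
Finally, suppose a matrix of size at most $d$ consists of $r\times r$ independent centered blocks, each of spectrum norm at most $\rho$, with $r\ge\log d$. By the matrix Bernstein inequality [16], its spectrum norm is at most $C\rho\sqrt{r\log d}$.

Part (i) of the next proposition is a variant of Proposition 1 of [15].

**Proposition 2.** *Let $\Theta$ have rank $r$.*

*(i) For every $M$, $\ 0\le\|M\|_N-\langle UV^\top,M\rangle-\|\mathcal P_T^\perp M\|_N\le\|M-\Theta\|_F^2/s_r$.*

*(ii) If $B\in T^\perp$ and $\Gamma=\lambda_1(UV^\top+B)+\lambda_2\Theta$ is supported on $\Omega$, then the objective in (1) equals, up to an additive constant,*
$$\mathcal L(M)=\tfrac12\|Y-\mathcal HM-\Gamma\|_F^2+\lambda_1\big(\|M\|_N-\langle UV^\top+B,M\rangle\big)+\tfrac{\lambda_2}2\|M-\Theta\|_F^2.$$

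*Proof.* The lower bound in (i) is the subgradient inequality. For the upper bound write $\Theta=U\Sigma V^\top$ and $\mathcal P_T(M-\Theta)=A_1V^\top+UA_2^\top$ with $V^\top A_2=0$. Then
$$\mathcal P_TM=(U\Sigma^{1/2}+A_1\Sigma^{-1/2})(V\Sigma^{1/2}+A_2\Sigma^{-1/2})^\top-A_1\Sigma^{-1}A_2^\top.$$
Apply $\|M_1M_2^\top\|_N\le(\|M_1\|_F^2+\|M_2\|_F^2)/2$ to both terms. This gives $\|\mathcal P_TM\|_N\le\langle UV^\top,M\rangle+(\|A_1\|_F^2+\|A_2\|_F^2)/s_r$, and (i) follows. Part (ii) follows by expanding the squares. ∎

**Proof of Lemma 2.** The sample in one of the $r^2$ blocks of $P$ is a bipartite graph. Its mean degrees are $1/\theta$ for rows and $1/(\nu\theta)$ for columns. Call the block good if all degrees are within relative error $C\sqrt{\nu\theta\log d}$ of their means and the centered biadjacency matrix has norm at most $C/\sqrt\theta$. By Chernoff bounds and (7), all blocks are good with high probability.

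In a good block let $Q$ be the transition matrix of the simple random walk. Put $f_i=1/(\theta\deg i)-1$ for rows and $f_j=1-1/(\nu\theta\deg j)$ for columns. The degree-weighted sum of $f$ is zero. The normalized biadjacency matrix has second singular value at most $C\sqrt{\nu\theta}\le1/2$. Thus the nontrivial eigenvalues of the lazy walk $\bar Q=(I+Q)/2$ lie in $[0,3/4]$, and
$$\|\bar Q^lf\|_\infty\le\min\{1,\,d(3/4)^l\}\|f\|_\infty.$$
Hence $u=\frac12\sum_{l\ge0}\bar Q^lf$ solves $(I-Q)u=f$, and $\|u\|_\infty\le C\sqrt{\nu\theta}\log^{3/2}d\le1/2$.

Define $Z_{ij}=P_{ij}(1+u_i-u_j)/p$ in each block. Then $Z\in T$ and $\|Z\|_F\le2\sqrt r/p$. The equation for $u$ says that $W=\mathcal HZ$ and $P$ have equal row and column sums in each block, so $\mathcal P_TW=P$. With $R=(\mathcal H/p-1)P$,
$$W-P=\mathcal P_T^\perp R+W',\qquad W'=\mathcal P_T^\perp(\mathcal H-p)(Z-P/p).$$

The map $\mathcal P_T^\perp$ centers the rows and columns of each block separately. A good block of $W'$ therefore has norm at most
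$$2\|u\|_\infty\cdot\frac C{\sqrt\theta}\cdot\frac{\sqrt{\nu r}}D\le C\nu\sqrt{\theta/D}\,\log^{3/2}d.$$
Set the other blocks of $W'$ to zero. The blocks are then independent. Each has mean zero, because its entries sum to zero and its law is invariant under row and column permutations. The Bernstein bound gives $\|W'\|_S\le C\nu\theta\log^2d\le\sqrt\theta$.

By (7), $\|R\|_S\le C\sqrt{\nu\theta}$, which proves the first norm bound. Since $|J|\le2N/D\le N/\nu$, applying (7) conditionally on the rows $I$ gives $\|\Pi_{I^c}R\Pi_J\|_S\le C\sqrt\theta$. Moreover,
$$\|\Pi_{I^c}(\mathcal P_T^\perp R)\Pi_J\|_S\le\|\Pi_{I^c}R\Pi_J\|_S+\|R\|_S\big(\|U^\top\Pi_I\|_S+\|V^\top\Pi_J\|_S\big).$$
Here $\|U^\top\Pi_I\|_S^2=k\nu/m\le\nu r/D^2$, and $\|V^\top\Pi_J\|_S^2\le2/D$ by Lemma 1(a). Both are at most $1/\nu$, which proves the second bound. ∎

**Proof of Theorem 1.** The matrix $Y$ is block diagonal, and deleting off-diagonal blocks does not increase any term in (1). The two diagonal blocks of $\widetilde\Theta$ therefore minimize the corresponding $N\times N$ problems.

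Put $t=\beta\sqrt q\,|J|$ and $\mathcal E=\|\widehat\Theta-\Theta\|_F$. Lemma 1 and the assumption on $\delta$ give
$$\frac{c\,r\delta}{p\sqrt D}\le t\le\frac{r\delta}{p\sqrt D},\qquad s\ge\frac{16\nu Dt}{\sqrt\theta}.\tag{9}$$
It suffices to prove $\mathcal E\ge c\sqrt r\,t$, so we may assume $\mathcal E\le\sqrt r\,t/32$.

*Step 1: the second block restricts the penalties.* Let $X$ be the second diagonal block of $\widetilde\Theta$. Put $S=Ks$, and put $\hat p=\|\mathcal HP\|_F^2/r$ for the sample in this block. A Chernoff bound gives $|\hat p/p-1|\le\sqrt\theta/48$ with high probability. For some subgradient $G$ of the nuclear norm at $X$,
$$\mathcal H(SP-X)=\lambda_1G+\lambda_2X.\tag{10}$$
The matrix $P'=P-\mathcal HP$ has $\|P'\|_N\le r+\sqrt{N\hat pr}\le3r/\sqrt\theta$. Also $\langle\xi X,P'\rangle\ge Sr(1-\hat p)-\sqrt r\mathcal E\ge Sr/2$. Taking the inner product of (10) with $P'$ yields
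$$\lambda_2S/\xi\le6\lambda_1/\sqrt\theta.\tag{11}$$

Let $x=\langle X,P\rangle/r$, $y=\langle\mathcal HX,P\rangle/(r\hat p)$ and $g=\langle G,P\rangle/r\le1$. Then $|\xi x-S|\le\mathcal E/\sqrt r$, so $0<\xi x\le2S$. Proposition 2(i), applied at $SP/2$, gives
$$\langle G,SP/2\rangle\ge\|\xi X\|_N-\|\xi X-SP/2\|_N\ge Sr/2-2\mathcal E^2/S,$$
so $g\ge1/2$. Take the inner products of (10) with $P$ and with $X$, using $\|X\|_N\ge rx$, $\|X\|_F^2\ge rx^2$ and $\|\mathcal HX\|_F^2\ge r\hat py^2$. We get
$$\hat p(S-y)=\lambda_1g+\lambda_2x,\qquad(\lambda_1+\lambda_2x)x\le\hat p\,y(S-y)=y(\lambda_1g+\lambda_2x).$$
Hence $y\ge x$. With (11), this gives
$$\lambda_1/2\le\hat p(S-x)-\lambda_2x=\hat p(S-\xi x)+(\hat p/p-1)\lambda_2x\le2p\mathcal E/\sqrt r+\lambda_1/4.$$
Consequently
$$\lambda_1\le8p\mathcal E/\sqrt r\le pt/4.\tag{12}$$
By (9), (11) and (12), $1-1/\xi=\lambda_2/(p\xi)\le1/2$. Define $\gamma=\lambda_1+\lambda_2s$ and $\omega=\gamma/\lambda_1\ge1$. Then (11) implies
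$$\omega\sqrt\theta\le\sqrt\theta+12/K\le1/(2C_0\sqrt\nu).\tag{13}$$

*Step 2: a dual matrix that is feasible outside the rows $I$.* From now on we work in the first block. Put
$$z=1-3C_0^2\omega^2\theta\in[\tfrac12,1],\qquad B=\omega(W-P)+zE/\sqrt q,\qquad\Gamma=\gamma W+\lambda_1zE/\sqrt q.$$
Proposition 2(ii) applies to $B$ and $\Gamma$. We claim that
$$\|\Pi_{I^c}B\|_S\le1.\tag{14}$$
The columns of $E$ in $J$ have disjoint supports, so $\|E\Pi_J\|_S^2\le q$. Lemma 1(c) and the Schur test give $\|E\Pi_{J^c}\|_S^2\le2$. For a vector $v$, write $v_1=\|\Pi_Jv\|$ and $v_2=\|\Pi_{J^c}v\|$. Since $8/q\le\theta$,
$$\|Ev\|^2/q\le\big(v_1+\sqrt{2/q}\,v_2\big)^2\le(1+\theta)(v_1^2+v_2^2/4).$$
The matrices $E$ and $W-P$ occupy disjoint rows. By Lemma 2,
$$\|\Pi_{I^c}Bv\|^2\le\big\{z^2(1+\theta)+2C_0^2\omega^2\theta\big\}v_1^2+\big\{\tfrac12+2C_0^2\nu\omega^2\theta\big\}v_2^2.$$
Both coefficients are at most one, by the choice of $z$ and by (13). This proves (14).

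*Step 3: a matrix with a negative value of $\mathcal L$.* Let $a,a_I,b$ be the unit vectors in the directions of $1_A,1_I,1_J$. Put $t'=t-z\lambda_1|J|$, which lies in $[t/2,t]$ by (12), and put $\alpha=t'\omega\sqrt{\nu\theta}/2$. Define
$$X_0=sP-\gamma Z-\beta F+\frac{z\lambda_1}{\sqrt q}F'+t'ab^\top+\alpha\,a_I\Big(b-\frac{\mathbf 1}{\sqrt{|J|}}\Big)^\top.$$
The last term vanishes on $\Omega$, so (6) gives $Y-\mathcal HX_0=\Gamma$. The matrix $X_0$ differs from $(t'a+\alpha a_I)b^\top$ by an element of $T$. Therefore $\|\mathcal P_T^\perp X_0\|_N\le t'+\alpha^2/(2t')$.

Each row of $W$ indexed by $I$ is supported in $J$ and has sum $\sqrt{\nu r}$. Together with Lemma 1, this gives
$$a_I^\top Bb=\omega\sqrt{\nu rk/|J|}\,(1-|J|/N)\ge\omega\sqrt{\nu\theta}/2,\qquad a^\top Bb\ge z(1-2\theta).$$
Since $\nu\ge48C_0^2$,
$$\|\mathcal P_T^\perp X_0\|_N-\langle B,X_0\rangle\le t'\big\{1-z(1-2\theta)-\nu\omega^2\theta/8\big\}\le-t\omega^2\theta/2.$$

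Next we bound $X_0-sP$. We have $\gamma\|Z\|_F\le\omega\sqrt r\,t/2$. As $z\lambda_1/\sqrt q\le\beta$, the terms in $F$ and $F'$ together have Frobenius norm at most $\beta\|F\|_F=t\sqrt{m/|J|}\le2\sqrt r\,t$. The last term has norm at most $\alpha\sqrt{N/|J|}\le\omega\sqrt{\nu r}\,t$. Thus $\|X_0-sP\|_F\le2\omega\sqrt{\nu r}\,t$. Proposition 2(i), (9) and (13) now give
$$\mathcal L(X_0)\le-\lambda_1t\omega^2\theta/2+4\gamma\omega^2\nu rt^2/s\le-\gamma\omega\theta t/4.\tag{15}$$

*Step 4: every matrix with such a value is far from the target.* Let $X$ now be the first diagonal block of $\widetilde\Theta$. Put $\Delta=X-sP$ and $W_I=\Pi_IW$. On the rows $I$, $Y-\mathcal HX-\Gamma$ equals $-(\mathcal H\Delta+\gamma W)$. The first term of $\mathcal L(X)$ is therefore at least $\gamma\langle W_I,\Delta\rangle$. By Proposition 2(i), (14) and $\Pi_IP\in T$, the second term is at least $-\gamma\langle W_I,\mathcal P_T^\perp\Delta\rangle$. Hence
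$$\mathcal L(X)\ge\gamma\langle\mathcal P_TW_I,\Delta\rangle.$$
Since $WV=U$ and $\|W\|_S=1$,
$$\|\mathcal P_TW_I\|_F^2\le\|W_IV\|_F^2+\|U^\top W_I\|_F^2\le2\|\Pi_IU\|_F^2\le2\nu r/D^2.$$
From $\mathcal L(X)\le\mathcal L(X_0)$ and (15) we get $\|\Delta\|_F\ge\omega\sqrt r\,t/(4\sqrt{2\nu})$. On the other hand, (12) gives
$$\|\Delta\|_F\le\mathcal E+(1-1/\xi)s\sqrt r\le\mathcal E+(\omega-1)\lambda_1\sqrt r/p\le8\omega\mathcal E.$$
Therefore $\mathcal E\ge\sqrt r\,t/(32\sqrt{2\nu})$. ∎

## 5 Proof of Theorem 2

Put $h=pd$, $L=\log d$ and $\vartheta=\mu_0r/d$. The rows of $U$ and $V$ have squared norm at most $\vartheta$, and $\sqrt h\ge\sqrt{C_2}\,\mu_0rL^2$. We choose $C_1$ large and then $C_2$ large. The constants $C$ depend on neither.

We work on the event where (8) holds and (7) holds for $M=\mathbf 1\mathbf 1^\top$. By Schur's inequality for entrywise products, for any $r\times r$ matrix $\Sigma$,
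$$\|(\mathcal H/p-1)(U\Sigma V^\top)\|_S\le C\sqrt h\,\vartheta\|\Sigma\|_S/p=C\mu_0r\|\Sigma\|_S/\sqrt h.\tag{16}$$
Let $\Pi_i$ project on the observed columns of row $i$. Applying (8) to matrices with one nonzero row gives $\|V^\top\Pi_iV-pI\|_S\le p/2$. The analogous bound holds for columns.

The first lemma uses trimming, as in [9], and a reduction to vectors with entries $0,\pm1$, as in [2].

**Lemma 3.** *With high probability the following holds for all $\alpha>0$ and all $A\in\mathbb R^{d\times r}$ with row norms at most $\alpha$ and $\vartheta\|A\|_F^2\le\alpha^2$. There is $X=\mathcal HX$ such that*
$$\|X\|_F\le C\sqrt{\vartheta L}\,\|A\|_F,\qquad\|(\mathcal H-p)(AV^\top)-X\|_S\le CL\sqrt p\,\alpha.$$
*The same holds with $UA^\top$ in place of $AV^\top$.*

*Proof.* We first show that, for all $y\in\{0,\pm1\}^d$ and with $l=\|y\|^2$,
$$\sum_i\Big(\|V^\top(\Pi_i-p)y\|^2-C\vartheta L\big(\|\Pi_iy\|^2+pl\big)\Big)_+\le CpLl.\tag{17}$$
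Fix $y$ and $i$, and let $\Pi_i'$ be an independent copy of $\Pi_i$. By (8) and Markov's inequality, with probability at least $1/4$,
$$\|V^\top\Pi_i'\|_S^2\le2p,\qquad\|\Pi_i'y\|^2\le4pl,\qquad\|V^\top(\Pi_i'-p)y\|^2\le4p\vartheta l.$$
Given $Q=|\Pi_i-\Pi_i'|$, the vector $V^\top(\Pi_i-\Pi_i')y$ is a Rademacher sum. Its covariance has trace at most $\vartheta\|Qy\|^2$ and spectrum norm $\sigma^2\le\min(\vartheta\|Qy\|^2,\|V^\top Q\|_S^2)$. By concentration of Rademacher sums [12, Theorem 4.7], its squared norm exceeds $C\vartheta\|Qy\|^2+C\sigma^2(u+2L)$ with probability at most $d^{-2}e^{-u}$.

Let $\zeta_i$ be the $i$th summand in (17) divided by $Cp$, set to zero unless $\|V^\top\Pi_i\|_S^2\le2p$. Since $Q\preceq\Pi_i+\Pi_i'$, the preceding bounds imply $\mathbb P(\zeta_i>u)\le4d^{-2}e^{-u}$ for $u\ge0$. Hence $\mathbb Ee^{\zeta_i/2}\le1+4d^{-2}$. The rows are independent, so $\mathbb P(\sum_i\zeta_i>20lL)\le Cd^{-10l}$. A union bound over at most $(2d)^l$ vectors for each $l$ proves (17).

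Chernoff and union bounds also give, for all sets $S$ and $J$,
$$|\Omega\cap(S\times J)|\le C_3\big\{p|S||J|+(|S|+|J|)L\big\}.$$
Let $w_i$ be the squared row norms of $A$ and $v_j=\vartheta\sum_{i:(i,j)\in\Omega}w_i$. Put $J=\{j:v_j>4C_3p\alpha^2\}$. Integrate the last display over $S=\{i:w_i>u\}$ for $0\le u\le\alpha^2$. Since $\vartheta L\le p$,
$$\sum_{j\in J}v_j\le2C_3p\alpha^2|J|+C_3\vartheta L\|A\|_F^2.$$
By the definition of $J$, it follows that $\sum_{j\in J}v_j\le2C_3\vartheta L\|A\|_F^2$ and $p|J|\le L$. So $X=\mathcal H(AV^\top)\Pi_J$ has the required Frobenius norm.

On the columns $J$ the remainder is $-pAV^\top\Pi_J$, of norm at most $\alpha\sqrt{pL}$. If $y\in\{0,\pm1\}^d$ vanishes on $J$, then (17) gives
$$\|\{(\mathcal H-p)(AV^\top)\}y\|^2\le\sum_iw_i\|V^\top(\Pi_i-p)y\|^2\le CLp\alpha^2\|y\|^2.$$
Decomposing by level sets, every unit vector vanishing on $J$ is a nonnegative combination of such vectors $y/\|y\|$, with total weight at most $\sqrt{1+L}$. This proves the lemma. ∎

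The next lemma constructs a certificate adapted to the noise. It uses repeated corrections in the spirit of the golfing scheme [7], but reuses one sample.

**Lemma 4.** *On the events above, let $\lambda_1\ge C_1L^2\|\varepsilon\|_S$ be positive, $0\le\lambda_2\le\lambda_1/s_1$, and $Z_0=\lambda_1UV^\top+\lambda_2\Theta$. There are $B\in T^\perp$ and $Z\in T$ such that $\Gamma=Z_0+\lambda_1B$ is supported on $\Omega$ and*
$$\|B\|_S\le\tfrac12,\qquad\|Z\|_F\le C\sqrt r\,\lambda_1/p,\qquad\|\varepsilon-\mathcal HZ-\Gamma\|_F^2\le r\lambda_1^2/(p\sqrt h).$$

*Proof.* Put $\delta=\lambda_1/(C_1L^2)$, $\tau=3\sqrt p\,\delta$, $\chi=\sqrt{\mu_0rL/h}$ and $B_0=(\mathcal H/p-1)Z_0$. By (16), $\|B_0\|_S\le\delta$. The rows of $B_0V$ and $B_0^\top U$ have norm at most $\lambda_1\sqrt\vartheta\le\tau/4$. Those of $\varepsilon V$ and $\varepsilon^\top U$ have norm at most $\sqrt{2p}\,\delta$.

Starting from $e_0=\varepsilon$, we construct matrices $e_l$ supported on $\Omega$ that reduce $\varrho_l=\|\mathcal P_T(e_l+B_0)\|_F$. Initially $\varrho_0\le3\sqrt r\,\delta\le\tau/\sqrt\vartheta$. Suppose $\|e_l\|_S\le\lambda_1/4$ and $\varrho_l\le\varrho_0$.

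*Trimming.* Let $S$ and $J$ index the rows of norm greater than $\tau$ in $(e_l+B_0)V$ and $(e_l+B_0)^\top U$, respectively. Both sets have at most $\varrho_l^2/\tau^2$ elements, and both are empty for $l=0$. Put
$$e_l'=\Pi_{S^c}e_l\Pi_{J^c},\qquad A_1=(\Pi_{S^c}e_l+B_0)V,\qquad A_2=(e_l\Pi_{J^c}+B_0)^\top U,$$
$$R_l=(A_1-UA_2^\top V)V^\top+UA_2^\top.$$
Then
$$\|e_l-e_l'\|_F\le\lambda_1\varrho_l/\tau,\qquad\|\mathcal P_T(e_l'+B_0)-R_l\|_F\le\|e_l\|_S\big(\sqrt{\vartheta|S|}+\sqrt{\vartheta|J|}\big)\le\varrho_l/4,\tag{18}$$
and both left sides vanish for $l=0$.

*Correction.* The matrices $A_1,A_2$ have row norms at most $\tau$ and Frobenius norms at most $\varrho_l$. Lemma 3 therefore applies to both terms of $R_l$ with $\alpha=2\tau$. It gives $X_l=\mathcal HX_l$ with
$$\|X_l\|_F\le C\chi\varrho_l/\sqrt p,\qquad\|(\mathcal H/p-1)R_l-X_l\|_S\le CL\delta.$$
Set $e_{l+1}=e_l'-\mathcal HR_l/p+X_l$. By (8), $\|\mathcal P_T(\mathcal H/p-1)R_l\|_F$ and $\|\mathcal P_TX_l\|_F$ are at most $C\chi\varrho_l$. With (18) this gives
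$$\varrho_1\le C\chi\varrho_0\le\delta,\qquad\varrho_{l+1}\le\varrho_l/2.$$
Also $\|R_0\|_S\le4\delta$, and $\|R_l\|_S\le2\varrho_l\le2\delta$ for $l\ge1$. Hence $\|e_{l+1}\|_S\le\|e_l\|_S+CL\delta$. For large $C_1$, the hypothesis $\|e_l\|_S\le\lambda_1/4$ persists through the $O(L)$ steps needed to reach $\varrho_l\le\sqrt p\,\delta$.

*Completion.* At that point let $Z'=(\mathcal P_T\mathcal H\mathcal P_T)^{-1}\mathcal P_T(e_l+B_0)$, so that $\|\mathcal HZ'\|_F\le2\delta$. Define
$$\lambda_1B=e_l+B_0-\mathcal HZ',\qquad Z=Z'+\Big(\sum_{j<l}R_j-Z_0\Big)\Big/p.$$
The claims on $B$, $Z$ and the support of $\Gamma$ follow. Finally, $\varepsilon-\mathcal HZ-\Gamma=\sum_{j<l}(e_j-e_j'-X_j)$. Its Frobenius norm is at most $C\chi\lambda_1\sqrt{r/p}$, and $C^2\chi^2\le1/\sqrt h$. ∎

**Proof of Theorem 2.** If $\lambda_2>2p$, then $s_1<\lambda_1/(2p)$, and (16) gives $\|Y\|_S\le\lambda_1$. In that case $\widehat\Theta=0$ and the bounds hold. Otherwise $\xi\le3$. With $\Delta=\widetilde\Theta-\Theta$, we have $\|\widehat\Theta-\Theta\|_F\le3\|\Delta\|_F+\sqrt r\lambda_1/p$, so it suffices to bound $\Delta$.

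Let $\widetilde U\widetilde\Sigma\widetilde V^\top$ be the SVD of $\widetilde\Theta$, and put
$$M_1=(I-UU^\top)\widetilde U\widetilde\Sigma^{1/2},\qquad M_2=(I-VV^\top)\widetilde V\widetilde\Sigma^{1/2},\qquad t=\|M_1\|_F^2+\|M_2\|_F^2.$$
Then $\mathcal P_T^\perp\Delta=M_1M_2^\top$ has nuclear norm at most $t/2$. The inequality between the arithmetic and geometric means gives $\|\widetilde\Theta\|_N-\langle UV^\top,\widetilde\Theta\rangle\ge t/2$. Compare $\widetilde\Theta$ with $\Theta+Z$, using Lemma 4 and Proposition 2:
$$\tfrac12\|\varepsilon-\mathcal H\Delta-\Gamma\|_F^2+\frac{\lambda_1t}4+\frac{\lambda_2}2\|\Delta\|_F^2\le C\frac{r\lambda_1^2}p\Big(\frac1{\sqrt h}+\frac{\lambda_1}{ps_r}\Big).\tag{19}$$

*Case 1: $s_r<\sqrt h\,\lambda_1/p$.* Only (i) is at issue. Since $\lambda_2\ge\lambda_1/(2s_1)$, (19) gives $\|\Delta\|_F^2\le C\kappa r\lambda_1^2/p^2$.

*Case 2: $s_r\ge\sqrt h\,\lambda_1/p$.* Now $\lambda_2\le p/\sqrt h$. From (19), Lemma 4 and (8),
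$$t\le\frac{Cr\lambda_1}{p\sqrt h},\qquad\|\mathcal H\Delta\|_F^2\le\frac{Cr\lambda_1^2}p,\qquad\lambda_2\|\Delta\|_F\le\lambda_1.\tag{20}$$
We next use the optimality condition to control the squared row norms $\ell_i$ of $M_1$. The residual $\widehat\Gamma=\varepsilon-\mathcal H\Delta$ equals $\lambda_1G+\lambda_2\widetilde\Theta$ for a subgradient $G$ at $\widetilde\Theta$. Hence $\|\widehat\Gamma\|_S\le3\lambda_1$ and $\widetilde\Theta\widehat\Gamma^\top\succeq\lambda_1\widetilde U\widetilde\Sigma\widetilde U^\top$. With $Q=\Delta\widehat\Gamma^\top$, it follows that
$$\lambda_1M_1M_1^\top\preceq(I-UU^\top)Q(I-UU^\top)=Q-UU^\top Q-(I-UU^\top)QUU^\top.$$
Since $\widehat\Gamma$ is supported on $\Omega$, we have $Q_{ii}=\sum_j(\varepsilon_{ij}-\widehat\Gamma_{ij})\widehat\Gamma_{ij}\le\|\varepsilon\|_S^2/4\le\lambda_1^2$. The diagonal of each of the other two terms has Euclidean norm at most $\sqrt\vartheta\|Q\|_F\le3\lambda_1\sqrt\vartheta\|\Delta\|_F$. Multiplying the $i$th diagonal inequality by $\ell_i$ and summing gives $\|\ell\|^2\le\lambda_1t+6\sqrt\vartheta\|\Delta\|_F\|\ell\|$. Thus
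$$\|\ell\|^2\le2\lambda_1t+36\vartheta\|\Delta\|_F^2.$$
The squared row norms $\ell_j'$ of $M_2$ satisfy the same bound. By (7) and (20),
$$\|\mathcal H\mathcal P_T^\perp\Delta\|_F^2\le\sum_{(i,j)\in\Omega}\ell_i\ell_j'\le pt^2+C\sqrt h\,\|\ell\|\|\ell'\|\le\frac{Cr\lambda_1^2}p+\frac{C\mu_0r}{\sqrt h}\,p\|\Delta\|_F^2.$$
Finally, (8) and (20) yield
$$\|\Delta\|_F^2\le\frac4p\big(\|\mathcal H\Delta\|_F^2+\|\mathcal H\mathcal P_T^\perp\Delta\|_F^2\big)+t^2\le\frac{Cr\lambda_1^2}{p^2}+\frac{C\mu_0r}{\sqrt h}\|\Delta\|_F^2.$$
The last coefficient is at most $1/2$, which proves both (i) and (ii) in this case. ∎

## References

[1] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[3] E. J. Candès and Y. Plan. Matrix completion with noise. *Proc. IEEE* 98, 2010.

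[4] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.

[5] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[6] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.* 30, 2020.

[7] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.

[8] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[9] R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. *J. Mach. Learn. Res.* 11, 2010.

[10] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.

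[11] F. Krahmer and D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.* 74, 2021.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[13] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.* 13, 2012.

[14] D. Stöger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276, 2024.

[15] T. Sun and C.-H. Zhang. Calibrated elastic regularization in matrix completion. *NIPS*, 2012. arXiv:1211.2264.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[17] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
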